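# Self-fulfilling theories in a random language: The sharpness of Occam's razor and the emergence of norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population predicts its own behavior by weighing unrefuted theories and analogies, as in Gayer and Gilboa (2014), and its prediction becomes the outcome. We ask whether it ends up following a single theory, a norm, when its common language is random: the $n$-th simplest description has weight $w_n$, and the meanings of the descriptions are exchangeable. Without analogies, a norm emerges almost surely, and it is stochastically at least as simple as a description drawn according to the weights. We then add analogies with positive similarity, geometric memory and polynomially fading weight, assuming that the observed characteristics have arbitrarily long constant runs. A norm emerges almost surely, for all such analogies and all exchangeable languages that describe every theory in a rich countable class, if and only if $\sum_{j\ge n}w_j=O(nw_n)$. If this condition fails, suitable analogies and languages make the population alternate forever between the two modes of reasoning, with probability arbitrarily close to one, although either mode alone would settle.

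*JEL classification:* D8, C7

*Keywords:* Rule-based reasoning; Case-based reasoning; Simplicity; Exchangeability; Social norms

## 1. Introduction

Consider a population that meets a coordination problem again and again. Its members have in mind many theories of how people behave, and they trust the simple ones more than the complicated ones. They also remember what was done on similar occasions. In every period each of them does what she expects the others to do, and the theories that predicted otherwise are discarded. One of the theories may survive forever and become the norm. It is also possible that every theory, in its turn, is outvoted by more complicated ones.

Which of these should we expect? If a norm emerges, will it be simple? And is any preference for simplicity enough, or does the preference have to be strong?

Gayer and Gilboa (2014, henceforth GG) introduced this endogenous process, building on Gilboa, Samuelson, and Schmeidler (2013). They show that rule-based reasoning prevails *if* the resulting state agrees with some theory. Under a closure condition and a restriction on ties, they also show that case-based reasoning cannot prevail permanently. Neither result says that a theory survives. Indeed, their Proposition 4 shows that suitable weights produce any state whatsoever. A positive answer must therefore concern typical weights.

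To give "typical" a meaning, we separate two ingredients of a simplicity judgment. The *razor* gives a weight $w_n$ to the $n$-th simplest description. The *language* says which theory each description stands for. Since Goodman (1955) it has been understood that a change of language can make any theory simple. We fix the razor and let the language be random and exchangeable, so that the rank of a description carries no information about its meaning. The distribution of meanings is otherwise arbitrary.

Our first result is that, without analogies, a norm emerges almost surely for every razor. Moreover, one of the first $n$ descriptions is never refuted with probability at least $w_1+\dots+w_n$. Thus a population is at least as likely to make one of its simplest theories true as it initially believes one of them to be.

Our main result is that analogies change the answer. We take analogies with positive similarity, geometric memory and polynomially fading weight, and characteristics that have arbitrarily long constant runs. A norm then emerges almost surely, for all such analogies and all exchangeable languages that describe every theory in a rich countable class, exactly when

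$$\sup_n\ \frac{\sum_{j\ge n}w_j}{nw_n}<\infty .$$

Weights of order $n^{-a}$, with $a>1$, satisfy this condition. Weights of order $1/(n\log^2n)$ do not. In the latter case there are analogies and i.i.d. languages under which the population most likely never settles, although theories alone would have produced a norm and analogies alone a constant outcome.

These conclusions differ from those of Bayesian learning (Blackwell and Dubins, 1962; Kalai and Lehrer, 1993), which assumes that the truth is absolutely continuous with respect to beliefs. Here the question is whether the realized state is one to which the agents gave positive weight. They also differ from the selection of conventions by mutations (Young, 1993), since our process is deterministic once the language is drawn. Prediction by a weighted vote of hypotheses (Littlestone and Warmuth, 1994) and the role of a preference among theories (Gilboa and Samuelson, 2012) have been studied for data that the predictions do not determine. Gilboa, Samuelson, and Schmeidler (2013) exhibit cycles between modes of reasoning for such data. The dependence of Solomonoff's (1964) method on the language is examined by Leike and Hutter (2015) and Neth (2023), and the idea of randomizing the language appears, for a different purpose, in Müller (2010).

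The closest mathematical precedent we know is Berbee's (1981) theorem on randomly ordered intervals, which implies that a weighted majority game with countably many voters almost surely has a pivotal voter. We also show that one of countably many weights becomes decisive, but in a sequence of votes whose losers are removed. Our proofs do not use his theorem. They combine the familiar fact that a heavier voter can replace a lighter one in a winning coalition with a double count in the style of the mass-transport principle (Häggström, 1997).

Section 2 sets out the model. Section 3 treats weak or absent analogies, and Section 4 gives the characterization. Section 5 considers variants and shows that the language has to be shared. Proofs are in Appendix A.

## 2. Framework

### 2.1. States and theories

In each period $t=0,1,\dots$ there is a characteristic $x_t\in X$ and an outcome $y_t\in Y$. Both sets are finite, $|Y|\ge2$, and one outcome is labeled $0$. A *state* $\omega$ lists all the pairs $(x_t,y_t)$. Its period-$t$ *history* is

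$$h_t=\big((x_0,y_0),\dots,(x_{t-1},y_{t-1}),x_t\big).$$

The sequence of characteristics is exogenous and is fixed throughout. It has *long runs* if it contains arbitrarily long blocks of equal consecutive terms. This holds when $|X|=1$, and for almost every realization of an i.i.d. sequence. We assume it only where stated.

A *theory* is a function $f$ from histories to outcomes. It is *consistent* with $h_t$ if $f(h_{t'})=y_{t'}$ for all $t'<t$. Let $[f]$ be the set of states at which it is never refuted. The agents conceive of a countable set $\mathcal R$ of theories, and the states in $\bigcup_{f\in\mathcal R}[f]$ are called *simple*.

We assume that $\mathcal R$ is *rich*: for every history $h_t$ and outcome $y$, some theory in $\mathcal R$ is consistent with $h_t$ and predicts $y$ at $h_t$ and at all its continuations. The computable theories form such a set.

### 2.2. Rule-based reasoning: razors and languages

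A *razor* is a sequence $w_1\ge w_2\ge\dots>0$ with sum $1$. Its tails are denoted by

$$W_n=\sum_{j\ge n}w_j .$$

A *language* is a sequence $F=(F_1,F_2,\dots)$ in $\mathcal R$, where $F_n$ is the meaning of description $n$. The weight of a theory is the total weight of its descriptions. Let $S(h_t)$ be the set of $n$ such that $F_n$ is consistent with $h_t$, and put

$$R(h_t,y)=\sum_{n\in S(h_t):\,F_n(h_t)=y}w_n,\qquad R(h_t)=\sum_{n\in S(h_t)}w_n .$$

Write $F^{ij}$ for the language obtained from $F$ by exchanging the meanings of $i$ and $j$. A random language is *exchangeable* if $F^{ij}$ has the same distribution as $F$ for all $i,j$. It is *complete* if, almost surely, every theory in $\mathcal R$ has a description. The leading example has both properties: the $F_n$ are i.i.d., with a distribution $\nu$ of full support on $\mathcal R$.

### 2.3. Case-based reasoning: analogies

For $t'<t$ and $x,z\in X$, the analogy $A_{t',t,x,z}$ is the event that $x_{t'}=x$, $x_t=z$ and $y_t=y_{t'}$. Analogies carry nonnegative, summable, nonrandom weights $\phi(A_{t',t,x,z})$. Their support for outcome $y$ is

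$$C(h_t,y)=\sum_{t'<t:\,y_{t'}=y}\phi(A_{t',t,x_{t'},x_t}).$$

The total $C_t=\sum_yC(h_t,y)$ does not depend on past outcomes. Let $c_t=\sup_{t'\ge t}C_{t'}$, which tends to zero.

We call the analogies *standard* if

$$\phi(A_{t',t,x,z})=t^{\gamma}\beta^{t-t'}s(x,z),$$

where $\gamma<-1$, $0<\beta<1$, and the similarity function $s$ is strictly positive. This is GG's similarity-based specification with memory decay, scaled so that it meets their polynomial lower bound on case-based weights. Together with a complete language it yields, after normalization, a model in their class $\Phi_+^p$.

### 2.4. The endogenous process

All agents share the razor, the language and the analogies. Their prediction determines the outcome:

$$y_t\in\arg\max_{y\in Y}\ \big[R(h_t,y)+C(h_t,y)\big].$$

The expression in brackets is the *score* of $y$. Ties are broken by a fixed order on $Y$. Each language thus generates a state $\omega(F)$. Define

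$$N(F)=\min\{n:\omega(F)\in[F_n]\},$$

with $N(F)=\infty$ if there is no such $n$. We say that *a norm emerges* if $N<\infty$. For a language that describes every theory, this means that $\omega(F)$ is simple.

Following GG, rule-based reasoning is *dominant* at $t$ if $R(h_t)>C_t$ and $y_t$ maximizes $R(h_t,\cdot)$. Case-based reasoning is dominant if $C_t>R(h_t)$ and $y_t$ maximizes $C(h_t,\cdot)$. Reasoning *alternates* if each mode is dominant in infinitely many periods.

If $N<\infty$, then $R(h_t)\ge w_N$ for all $t$, so reasoning does not alternate. If $N=\infty$, then $R(h_t)\to0$.

## 3. Weak or absent analogies

### 3.1. The simplicity of the norm

Even without analogies, a particular language need not produce a norm. Suppose that $w_n<W_{n+1}$ for all $n$, and choose any state with the given characteristics. Let $F_n$ make its first error along that state in period $n-1$. Each description is then outvoted by the later ones, and the chosen state unfolds. This is the mechanism behind Proposition 4 of GG. Our first result shows that such languages are exceptional.

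**Proposition 1.** *Fix any razor, any weights of analogies, and any exchangeable language. Then, for every $n$,*

$$P(N\le n)\ \ge\ \sum_{i\le n}\max\{w_i-2c_0,\,0\}. \tag{1}$$

*If there are no analogies, a norm emerges almost surely, and*

$$P(N=n)\ \ge\ \frac{w_n}{W_n}\,P(N\ge n)\qquad\text{for every }n. \tag{2}$$

To see the idea, suppose there are no analogies and that the first $n$ descriptions are all eventually refuted. Typically there is a first period at which no outcome has support as large as $w_n$. The survivors at that period still weigh at least $w_n$ in total, because they won the preceding vote. Now exchange the meaning of any survivor with that of $n$. The past is unchanged, since only the winners of past votes have been strengthened, and from then on description $n$ wins every vote. Hence each language with $N>n$ has many neighbors with $N=n$. Exchangeability turns this into an inequality between probabilities.

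### 3.2. Discussion

Without analogies, (1) says that $N$ is stochastically no larger than a description drawn according to $w$. For instance, the expected code length $E[-\log w_N]$ is at most the entropy of the razor. The bound does not depend on the number of outcomes or on the distribution of meanings.

With analogies, (1) gives

$$P(N=\infty)\le\sum_n\min\{w_n,2c_0\}.$$

The right-hand side tends to zero with $c_0$, so weak analogies seldom prevent a norm. Since the weight of analogies also fades over time, one might expect them never to do so. We show next that this depends on the razor.

## 4. Theories and analogies together

### 4.1. A characterization

Call a razor *sharp* if there is a constant $K$ such that

$$W_n\le Knw_n\qquad\text{for all }n, \tag{3}$$

and *blunt* otherwise.

**Proposition 2.** *Suppose that the characteristics have long runs. The following properties of a razor are equivalent.*

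*(i) It is sharp.*

*(ii) For all standard analogies and every complete exchangeable language, a norm emerges almost surely.*

*(iii) For all standard analogies and every i.i.d. language with full support, reasoning alternates with probability zero.*

To interpret (3), let the descriptions be binary strings listed by length, and let the $2^d$ strings of length $d$ share a total weight $p_d$ equally. The razor is sharp exactly when $p_d/\sum_{d'\ge d}p_{d'}$ is bounded away from zero. That is, however long a description has already become, the agents must think that it has a fair chance of ending there. Geometric $p_d$ satisfy this requirement, whereas $p_d$ of order $d^{-2}$ do not.

The two directions of Proposition 2 rest on the following results, neither of which needs long runs.

### 4.2. Sharp razors

**Proposition 3.** *Let the razor be sharp, the language exchangeable, and the weights of analogies arbitrary. Almost surely, either a norm emerges or, for every $\delta>0$, we have $R(h_t)\le\delta c_t$ for all large $t$.*

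For standard analogies $c_t$ and $C_t$ are of the same order. The ratio $R(h_t)/C_t$ therefore tends, almost surely, either to infinity or to zero. Theories cannot keep returning to a weight comparable with that of analogies unless one of them takes over.

If the ratio tends to zero and the characteristics have long runs, the analogies eventually lock in a constant outcome. A complete language has a description of that state, so the ratio could not have tended to zero after all. This is how Proposition 3 leads to (ii).

### 4.3. Blunt razors

**Proposition 4.** *Let the razor be blunt and the analogies standard.*

*(a) If $\beta\min s>1$, then for every $\varepsilon>0$ there is an i.i.d. language with full support under which, with probability at least $1-\varepsilon$, no norm emerges and reasoning alternates.*

*(b) If $w_n<W_{n+1}$ for all $n$, then, however small $s$ is, there is an i.i.d. language with full support under which, with positive probability, no norm emerges and reasoning alternates.*

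Part (b) applies, for example, to the razor with tails $W_n=1/\log_2(n+1)$. Some additional assumption is needed when analogies are weak, because if $w_1>W_2+c_0$, the first description wins in every language.

The construction uses a feature peculiar to blunt razors. There are arbitrarily low survival rates at which the surviving weight is, with high probability, spread over many descriptions, none of them decisive. While the survival rate stays near such a level, the analogies fade, and the theories jointly become dominant. They bring about a departure from precedent and then start to disagree, which reduces their weight. Left to themselves, they would eventually reach a level at which one description dictates the outcome. Before that happens, the analogies regain control and overrule almost all the survivors at once. This takes the process directly to the next level at which no description is decisive.

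### 4.4. Discussion

Neither mode of reasoning causes this failure alone. Without analogies, Proposition 1 yields a norm in the very same language. Without theories, every analogy supports $y_0$, and the outcome is constant.

The failure is also compatible with the agents' ability to theorize about their own analogies. If $\mathcal R$ is the set of computable theories and $\beta$ and $s$ are rational, then after any history some theory reproduces case-based prediction. This is the idea by which Observation 1 of GG excludes permanent dominance of analogies. Proposition 4 shows that it does not exclude alternation.

Condition (3) implies $W_{n+1}\le(1-\frac1{Kn})W_n$, and hence $W_n\le n^{-1/K}$. Any razor that dominates the one with tails $1/\log_2(n+1)$, up to a constant factor, is therefore blunt. This includes every razor that is universal in the sense of dominating all computable razors. So this degree of tolerance for complicated theories is incompatible with the guarantee in Proposition 2(ii).

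The distribution in Proposition 4 is tailored to the razor and to the analogies. We do not claim that a blunt razor fails for every distribution of meanings, nor do we determine what happens in any particular programming language.

## 5. Variants

### 5.1. Uncountably many theories

The proofs of Propositions 1 and 3 use neither countability nor richness of $\mathcal R$. The meanings may be any exchangeable sequence of random theories.

This allows a direct comparison of exogenous and endogenous processes. Let $|X|=1$ and $Y=\{0,1\}$, omit analogies, and let each description predict its own independent sequence of fair coin tosses. Ties have probability zero.¹ Reversing all the predictions for one period reverses the outcome of that period and no other. Hence the endogenous outcomes are themselves independent fair coin tosses. By Proposition 1, one of the population's theories almost surely predicts all of them. If outcomes with the same distribution were drawn independently of the language, every one of its theories would almost surely be refuted.

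The example also shows that, for $c_0=0$, the bound (1) can be approached arbitrarily closely. Suppose $w_1=\dots=w_m=(1-\varepsilon)/m$. The events that descriptions $1,\dots,m$ survive forever are equally likely and almost surely disjoint. Thus $P(N\le n)\le n/m$ for $n\le m$, while (1) gives $P(N\le n)\ge(1-\varepsilon)n/m$.

¹ At a given history, conditional on the almost surely infinite set of survivors, the difference of the scores is a sum $\sum\pm w_n$ with independent fair signs. Choose an infinite subsequence in which each weight is at most a third of the preceding one. Given all the other signs, at most one choice of signs on this subsequence makes the sum zero.

### 5.2. Biased languages

Simple descriptions may favor some meanings over others. Suppose only that there is a constant $B$ such that

$$P(F^{ij}\in E)\le B\,P(F\in E)$$

for all $i,j$ and all measurable sets $E$ of languages. This holds if the meanings are independent, with distributions $\nu_n$ whose ratios $\nu_i(f)/\nu_j(f)$ are uniformly bounded.

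The proofs of Propositions 1 and 3 use exchangeability only in (6) and (7) below, whose right-hand sides are now multiplied by $B$. Proposition 3 and the implication from (i) to (ii) in Proposition 2 are unaffected. Without analogies, summing the modified (6) gives

$$P(N=\infty)\sum_n\frac{w_n}{W_{n+1}}\le B .$$

Every tail of this series is at least $1$, so it diverges, and a norm still emerges almost surely.

### 5.3. Separate languages

The assumption of a shared language cannot simply be dropped. Let $Y=\{0,1\}$ and omit analogies. Consider three groups with the same razor, each predicting as in Section 2.4 with its own language. The outcome is the majority of the three predictions.

**Proposition 5.** *For every razor and every $\varepsilon>0$ there is a distribution $\nu$ with full support on $\mathcal R$ such that, if all the meanings in the three languages are drawn independently from $\nu$, the resulting state is not simple with probability at least $1-\varepsilon$.*

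Each group, on its own, would reach a norm almost surely. Together they may not, because their decisive theories call for departures at different times, and each is refuted by the other two groups.

### 5.4. Main messages

In a shared exchangeable language, theories alone almost surely produce a norm, and it tends to be simple. Analogies can interrupt this process forever, even though their weight vanishes over time. For standard analogies, complete languages and characteristics with long runs, the razors that always protect against this are exactly those satisfying (3).

## Appendix A. Proofs

### A.1. Preliminaries

**Lemma 1.** *Fix a language $F$. Let $h_t$ be the period-$t$ history of $\omega(F)$, and let $j\in S(h_t)$, where $S$ and $R$ are computed under $F$.*

*(a) If $i<j$, then $h_t$ is also the period-$t$ history of $\omega(F^{ij})$.*

*(b) If $w_i>\max_yR(h_t,y)+c_t$, then $i<j$ and $N(F^{ij})=i$.*

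*Proof.* (a) The exchange moves the weight $w_i-w_j\ge0$ from the theory $F_i$ to the theory $F_j$. At each $h_{t'}$ with $t'<t$, the latter is unrefuted and predicts $y_{t'}$. Thus the score of $y_{t'}$ does not fall and no other score rises. Since ties are broken by a fixed order, $y_{t'}$ is still chosen. The claim follows by induction on $t'$.

(b) Put $m=\max_yR(h_t,y)$. Every member of $S(h_t)$ has weight at most $m<w_i$, and so has an index larger than $i$. By (a), $h_t$ occurs under $F^{ij}$, and the descriptions then consistent with it are those in $(S(h_t)\setminus\{j\})\cup\{i\}$.

Under $F^{ij}$, the descriptions other than $i$ give weight at most $m$ to each outcome in period $t$. This remains true later, because those still unrefuted all predicted the same outcome in period $t$. So long as $i$ is unrefuted, its prediction has score at least $w_i$, and any other outcome has score at most $m+c_t<w_i$. Hence $i$ is never refuted. All smaller indices are refuted by $h_t$. □

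For standard analogies, let

$$\kappa_1=\beta\min s,\qquad \kappa_2=\frac{\beta\max s}{1-\beta},$$

and fix an integer $D\ge1$ with $\kappa_2\beta^D\le\kappa_1/4$. For $t\ge1$,

$$\kappa_1t^\gamma\le C_t\le c_t\le\kappa_2t^\gamma. \tag{4}$$

Suppose that $t\ge1$ and that the last $\min\{D,t\}$ outcomes in $h_t$ all equal $y$. The analogies supporting other outcomes then weigh at most $\kappa_2\beta^Dt^\gamma\le\kappa_1t^\gamma/4$ in total. Therefore

$$C(h_t,y)-C(h_t,y')\ge\tfrac12\kappa_1t^\gamma\qquad\text{for all }y'\ne y. \tag{5}$$

### A.2. Proof of Proposition 1

Write $\tilde w_i=\max\{w_i-2c_0,0\}$. Fix $i$ with $\tilde w_i>0$. We claim that every language with $N(F)>i$ satisfies

$$\sum_{j>i}w_j\mathbf 1\{N(F^{ij})=i\}\ge\tilde w_i .$$

Suppose first that $\max_yR(h_t,y)<w_i-c_0$ at some period along $\omega(F)$, and let $t$ be the first such period. We have $t\ge1$, since $i$ is unrefuted at period $0$. As $y_{t-1}$ had the highest score,

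$$R(h_t)=R(h_{t-1},y_{t-1})\ge\max_yR(h_{t-1},y)-c_0\ge w_i-2c_0 .$$

By Lemma 1(b), every $j\in S(h_t)$ satisfies $j>i$ and $N(F^{ij})=i$. This proves the claim in this case.

Otherwise $R(h_t)\ge w_i-c_0$ for all $t$, so the set $I=\bigcap_tS(h_t)$ has weight at least $w_i-c_0$. Its members exceed $i$, because $N(F)>i$. For $j\in I$, Lemma 1(a), applied at every $t$, gives $\omega(F^{ij})=\omega(F)$. Hence $N(F^{ij})=i$, and the claim holds again.

Taking expectations and using exchangeability,

$$\tilde w_i\,P(N>i)\le\sum_{j>i}w_j\,P\big(N(F^{ij})=i\big)=W_{i+1}\,P(N=i). \tag{6}$$

This is also true, trivially, when $\tilde w_i=0$.

Let $V_i=1-\sum_{j\le i}\tilde w_j$, so that $V_i\ge W_{i+1}>0$. Replace $W_{i+1}$ by $V_i$ on the right of (6), and add $V_iP(N>i)$ to both sides. This gives

$$V_{i-1}P(N>i)\le V_i\,P(N>i-1).$$

Since $V_0=P(N>0)=1$, induction yields $P(N>n)\le V_n$, which is (1).

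If $c_0=0$, then $V_n\to0$, so $N<\infty$ almost surely. Adding $w_iP(N=i)$ to both sides of (6) gives (2). □

### A.3. Proof of Proposition 2

We use Propositions 3 and 4, whose proofs below are independent of this one. Property (ii) implies (iii), because a norm excludes alternation. Property (iii) implies (i) by Proposition 4(a).

Assume (i), and fix standard analogies and a complete exchangeable language. Put $\rho_t=t^{-\gamma}R(h_t)$. By Proposition 3 and (4), almost surely on $\{N=\infty\}$ we have $\rho_t\to0$. We show that $\rho_t\to0$ forces the outcomes to be eventually constant. Richness and completeness then give $N<\infty$, and it follows that $P(N=\infty)=0$.

Choose $T\ge1$ such that $\rho_t<\kappa_1/2$ for all $t\ge T$. Write $\sigma_t(y)=t^{-\gamma}C(h_t,y)$. Since $y_t$ has the highest score, $\sigma_t(y_t)-\sigma_t(y)\ge-\rho_t$ for every $y$. If $t\ge T$ and $x_{t+1}=x_t$, then for $y\ne y_t$,

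$$\sigma_{t+1}(y_t)-\sigma_{t+1}(y)=\beta\big(\sigma_t(y_t)-\sigma_t(y)\big)+\beta s(x_t,x_t)\ge\kappa_1-\rho_t>\rho_{t+1}.$$

Hence $y_{t+1}=y_t$.

There is a run of $D$ equal characteristics after $T$, and so there is a run of $D$ equal outcomes, say $y$. In the next period, by (5), the lead of $y$ among the analogies exceeds the entire weight of the unrefuted theories. Thus $y$ occurs again, and by induction it occurs forever. □

### A.4. Proof of Proposition 3

For $i<j$ define

$$a_{ij}=\frac1i\min\Big\{1,\frac{w_j}{w_{2i}}\Big\}.$$

By (3),

$$\sum_{j>i}a_{ij}\le\frac1i\Big(i+\frac{W_{2i}}{w_{2i}}\Big)\le1+2K .$$

Let $M_i(F)=\sum_{j>i}a_{ij}\mathbf 1\{N(F^{ij})=i\}$. Exchangeability gives

$$E\sum_iM_i=\sum_iP(N=i)\sum_{j>i}a_{ij}\le1+2K. \tag{7}$$

So $\sum_iM_i$ is almost surely finite.

Now consider a language with $N(F)=\infty$ for which, for some $\delta>0$, we have $R(h_t)>\delta c_t$ in infinitely many periods. It suffices to show that $\sum_iM_i(F)$ diverges.

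Put $L=1+1/\delta$. For each such period, write $r=R(h_t)>0$, and let $n$ be the least index with $w_n\le Lr$. Since $N(F)=\infty$, we have $r\to0$, and hence $n\to\infty$, along these periods.

Take $i$ with $n/2\le i<n$. Then $w_i>Lr>r+c_t$, so Lemma 1(b) applies to every $j\in S(h_t)$. Also $w_{2i}\le w_n\le Lr$. Consequently

$$M_i(F)\ge\frac1i\sum_{j\in S(h_t)}\min\Big\{1,\frac{w_j}{w_{2i}}\Big\}\ge\frac1i\min\Big\{1,\frac r{w_{2i}}\Big\}\ge\frac1{nL}.$$

For $n\ge2$ there are $\lfloor n/2\rfloor\ge n/3$ such indices $i$. Thus

$$\sum_{n/2\le i<n}M_i(F)\ge\frac1{3L}$$

for arbitrarily large $n$, and the series diverges. □

### A.5. Proof of Proposition 4

#### A.5.1. Languages adapted to a state

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put

$$Z(u)=\sum_nw_n\mathbf 1\{U_n\le u\}.$$

Suppose we are given a nonsimple state $\omega^*$ with the fixed characteristics, and numbers $1=u_0>u_1>\cdots$ tending to zero. Denote the histories and outcomes of $\omega^*$ by $h_t^*$ and $y_t^*$.

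Let $\mathcal R_t$ be the set of theories whose first error along $\omega^*$ occurs in period $t$. These sets partition $\mathcal R$, and each is nonempty by richness. Choose a distribution $\nu_t$ with full support on $\mathcal R_t$. Independently for each $n$, draw $F_n$ from $\nu_t$, where $t$ is determined by $u_{t+1}<U_n\le u_t$. The language is i.i.d. with the full-support distribution $\nu=\sum_t(u_t-u_{t+1})\nu_t$. Moreover,

$$R(h_t^*)=Z(u_t),\qquad R(h_t^*,y_t^*)=Z(u_{t+1}).$$

Hence, for every $y\ne y_t^*$,

$$R(h_t^*,y_t^*)-R(h_t^*,y)\ \ge\ \Delta_t:=2Z(u_{t+1})-Z(u_t). \tag{8}$$

Bluntness enters only through the following lemma.

**Lemma 2.** *Let the razor be blunt, let $Q$ be a finite set of positive numbers, and let $\eta>0$. There are $v,m\in(0,\eta)$ such that, with probability greater than $1-\eta$,*

$$0.9\,bm\le Z(bv)\le1.1\,bm\qquad\text{for all }b\in Q. \tag{9}$$

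*Proof.* By bluntness we can choose $n$ so that $\xi=(nw_n/W_n)^{1/2}$ is as small as we wish. Put $v=\xi/n$ and $m=vW_n$. Then $v,m\le\xi$ and $w_n/m=\xi$.

Take $\xi$ small enough that $bv\le1$ for all $b\in Q$, and fix such a $b$. The probability that $U_i\le bv$ for some $i<n$ is at most $b\xi$. The contribution of the indices $i\ge n$ to $Z(bv)$ has mean $bm$ and variance at most $bv\sum_{i\ge n}w_i^2\le bmw_n$. By Chebyshev's inequality, it differs from its mean by more than $bm/10$ with probability at most $100\xi/b$.

Thus (9) fails with probability at most $\xi\sum_{b\in Q}(b+100/b)$. A sufficiently small $\xi$ meets all the requirements. □

#### A.5.2. Sustaining alternation

An *opening* consists of an integer $t_0\ge1$ and numbers $1=u_0>\dots>u_{t_0}>0$. Associate with it the event

$$E_0=\big\{\Delta_t>0\text{ for all }t<t_0,\ \text{ and }\ Z(u_{t_0})<\kappa_1t_0^\gamma\big\}.$$

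Given an opening and $\eta>0$, we construct an i.i.d. language with full support under which no norm emerges and reasoning alternates, with probability at least $P(E_0)-\eta$.

Put $q=3/4$ and $\theta=q^D/10$. Fix an integer $J>D$ such that

$$1.1\,q^J<\frac{\kappa_1\theta}{4\kappa_2}, \tag{10}$$

and let $Q=\{q^l:-1\le l\le J\}$. For $m>0$, let $\tau(m)$ be the least $t\ge1$ with $\kappa_2t^\gamma\le\theta m$. As $m\to0$,

$$\tau(m)\to\infty\qquad\text{and}\qquad\frac{\kappa_2(\tau(m)+J)^\gamma}{\theta m}\to1 .$$

We extend the opening in stages $k=1,2,\dots$. Suppose $u_t$ has been defined up to period $t_{k-1}$. By Lemma 2, we can choose $v_k,m_k$ so that the event $E_k$ on which (9) holds for this pair has probability greater than $1-\eta2^{-k}$. We can also choose them so small that, with $\tau_k=\tau(m_k)$ and $t_k=\tau_k+J$,

$$\frac{v_k}{q}<\min\Big\{u_{t_{k-1}},\frac1k\Big\},\qquad\tau_k>t_{k-1}+1,\qquad\kappa_2t_k^\gamma\ge\frac{\theta m_k}2. \tag{11}$$

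Set

$$u_{t_{k-1}+1}=v_k/q,\qquad u_{\tau_k+l}=q^lv_k\quad(0\le l\le J),$$

and let $u_t$ decrease strictly between periods $t_{k-1}+1$ and $\tau_k$. The resulting infinite sequence decreases strictly to zero.

Enumerate $\mathcal R$ as $g_1,g_2,\dots$. Define $\omega^*$ recursively: in period $\tau_k$ choose $y^*_{\tau_k}\ne g_k(h^*_{\tau_k})$, and in all other periods let $y_t^*=0$. This state is not simple. Take the language adapted to $\omega^*$ and $(u_t)$ as in A.5.1.

The event $\bigcap_{k\ge0}E_k$ has probability at least $P(E_0)-\eta$. We check that on this event $y_t^*$ has the strictly highest score at $h_t^*$ for every $t$. In cases 3–5, $k\ge1$.

1. If $t<t_0$, then $\Delta_t>0$, and no analogy supports an outcome other than $0$.

2. If $t=t_0$, all the relevant analogies support $0$. By (4), their weight exceeds $Z(u_{t_0})=R(h_t^*)$.

3. If $t_{k-1}<t<\tau_k$, then
$$\Delta_t\ge2Z(v_k)-Z(v_k/q)\ge(1.8-1.1/q)\,m_k>0 .$$
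The last $\min\{D,t\}$ outcomes are $0$, since $J>D$. By (5), the analogies also favor $0$.

4. If $t=\tau_k+l$ with $0\le l<J$, then
$$\Delta_t\ge(1.8q-1.1)\,q^lm_k=q^lm_k/4 .$$
For $l\le D$, this exceeds $\theta m_k\ge\kappa_2t^\gamma\ge C_t$, so the analogies cannot overturn the lead in (8). For $l>D$, the last $D$ outcomes are $0$, and by (5) the analogies also favor $y_t^*=0$.

5. If $t=t_k$, then (9), (10) and (11) give
$$R(h_t^*)\le1.1\,q^Jm_k<\frac{\kappa_1\theta m_k}{4\kappa_2}\le\tfrac12\kappa_1t^\gamma .$$
The last $D$ outcomes are $0$. By (5), the theories cannot overturn the lead of $0$ among the analogies.

Thus $\omega(F)=\omega^*$ on this event, and no norm emerges. Case 4 with $l=0$ shows that rule-based reasoning is dominant at every $\tau_k$. Case 5 shows that case-based reasoning is dominant at every $t_k$.

#### A.5.3. Completion of the proof

(a) Here $\kappa_1>1$. We may assume $\varepsilon<1$. Take $\eta=\varepsilon/3$, $t_0=1$ and $u_1=1-\eta$. Then $Z(u_1)\le1<\kappa_1$ always holds. Since $Z(u_0)=1$ and $E[1-Z(u_1)]=\eta$, Markov's inequality gives $P(\Delta_0\le0)\le2\eta$. Hence $P(E_0)-\eta\ge1-\varepsilon$.

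(b) It suffices to find an opening with $P(E_0)>0$, and then to take $\eta<P(E_0)$. Define

$$n_0=1,\qquad n_{t+1}=\max\{n:W_n>W_{n_t}/2\}.$$

The hypothesis says that $W_{n+1}>W_n/2$ for all $n$, so $n_{t+1}>n_t$. Furthermore,

$$W_{n_{t+2}}\le W_{n_{t+1}+1}\le W_{n_t}/2 .$$

Thus $W_{n_t}$ decreases at least geometrically, and we can choose $t_0\ge1$ with $W_{n_{t_0}}<\kappa_1t_0^\gamma$. Next choose $\bar n\ge n_{t_0}$ so large that

$$2\big(W_{n_{t+1}}-W_{\bar n+1}\big)>W_{n_t}\qquad\text{for all }t<t_0 .$$

Let $u_t=2^{-t}$ for $t\le t_0$. Consider the event that, for all $i\le\bar n$ and $t\le t_0$, we have $U_i\le u_t$ if and only if $i\ge n_t$. It confines each of finitely many $U_i$ to an interval of positive length, and so has positive probability. On this event,

$$W_{n_t}-W_{\bar n+1}\le Z(u_t)\le W_{n_t}\qquad(t\le t_0),$$

and hence $E_0$ holds. □

### A.6. Proof of Proposition 5

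Enumerate $\mathcal R$ as $g_1,g_2,\dots$, and define a nonsimple state $\omega^*$ by $y_t^*\ne g_{t+1}(h_t^*)$. Let $Z^1,Z^2,Z^3$ be independent copies of the function $Z$ of A.5.1. Almost surely, they are positive and nondecreasing on $(0,1]$. They also have no common discontinuities, since each jumps only at its own uniform variables.

Fix $k\ge0$ and divide $[2^{-k-1},2^{-k}]$ into $l$ equal cells. Call a cell $[u',u]$ *bad* if $Z^b(u)\ge2Z^b(u')$ for at least two values of $b\in\{1,2,3\}$. Across a bad cell, two of the functions increase by at least $\min_bZ^b(2^{-k-1})>0$.

Suppose there were bad cells for infinitely many $l$. Along a subsequence, they would involve the same two functions and shrink to a single point, which would be a discontinuity of both. So, almost surely, there are no bad cells for all large $l$. We can therefore choose a nonrandom $l_k$ for which the probability that some cell is bad is less than $\varepsilon2^{-k-1}$.

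List the endpoints of all the chosen cells, over all $k$, as $1=u_0>u_1>\cdots$. Construct the three languages independently as in A.5.1, with the same $\omega^*$, $(u_t)$ and $(\nu_t)$, using the uniform variables that define $Z^1,Z^2,Z^3$. With probability at least $1-\varepsilon$, no cell is bad. By (8), at least two groups then predict $y_t^*$ at every $h_t^*$, and the resulting state is $\omega^*$. □
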